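# Distorting a coherent lower probability can destroy all its stable sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower probability on a finite space is a coalitional game whose core is its credal set, and its linear vacuous distortion amounts to raising the worth of the grand coalition. We study the effect of this distortion on stable sets in the sense of von Neumann and Morgenstern. For a coherent lower probability, we show that the distortion satisfies strong commutativity exactly when the core is large, in which case every distorted credal set is stable. Our main result shows that otherwise stability can be lost completely. We construct a coherent lower probability whose credal set is stable, but whose linear vacuous distortion has no stable set at all, for every sufficiently small positive parameter. Hence core stability is not a prosperity property in the sense of van Gellekom, Potters and Reijnierse, even among exact games, and an exact game need not have a stable set.

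**Keywords.** Distortion models, Linear vacuous model, Exact games, Stable sets, Prosperity properties

## 1. Introduction

The linear vacuous model [15] makes a probability measure robust by mixing it with an unknown one. Nieto-Barba, Montes and Miranda [6] applied this and other distortions to lower probabilities and asked which properties survive. They found that coherence and 2-monotonicity are preserved. They also found that *strong commutativity*, the agreement between distorting the lower probability and distorting each element of its credal set, holds for strictly positive 2-monotone models but can fail for coherent ones. They proposed coalitional games as a setting in which to continue the analysis.

In that setting, the classical solutions are the stable sets of von Neumann and Morgenstern [14]. The best situation is that the core is itself stable: every allocation outside it is then overturned by one inside it, and there is no other stable set. Shapley [8] proved that this holds under 2-monotonicity. Coherence, known in game theory as exactness [7], does not guarantee it [1]. Since a distortion only relaxes the demands of the coalitions, one would expect a stable credal set to remain stable.

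For the linear vacuous model, this is a question about the *prosperity properties* of van Gellekom, Potters and Reijnierse [13]. These are the properties that appear when the worth of the grand coalition is high enough and are never lost when it increases. The main sufficient conditions for a stable core, such as largeness [10] and extendability [3], are of this kind [13]. Core stability has since been given weaker sufficient conditions [11] and a finite characterisation [2], but to our knowledge it has remained open whether it is itself a prosperity property.

There is also the question of whether coherence guarantees that some stable set exists. Lucas [4] found a game with none. There are such games that are totally balanced [9], and others with an empty core [5], but we know of no earlier example that is exact.

We answer both questions in the negative with one construction: a coherent lower probability with a stable credal set, all of whose small linear vacuous distortions have no stable set. Two ideas come from Lucas [4]: coding variables by pairs of players, and letting the core dominate everything except an odd cycle. The new difficulty is that coherence fixes the worth of every coalition once the credal set is chosen, so we cannot select the coalitions that act. In addition, the cycle has to be absent before the distortion and present after an arbitrarily small one.

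Section 2 fixes the notation and Section 3 states the results. The construction occupies Sections 4 and 5, and Section 6 concludes. The proofs are gathered in Appendix A.

## 2. Preliminaries

Let $\mathcal X$ be finite, and write $x(A)=\sum_{a\in A}x_a$ for $x\in\mathbb R^{\mathcal X}$. A *game* is a function $v:\mathcal P(\mathcal X)\to\mathbb R$ with $v(\emptyset)=0$. An *imputation* is a vector $x$ with $x(\mathcal X)=v(\mathcal X)$ and $x_a\ge v(\{a\})$ for every player $a$. The *core* consists of the imputations with $x(A)\ge v(A)$ for every $A$.

A *lower probability* $\underline P$ is a monotone game with $\underline P(\mathcal X)=1$. Its core is its *credal set* $\mathcal M(\underline P)$, and it is *coherent* when it is the lower envelope of a non-empty set of probability measures.

An imputation $y$ *dominates* an imputation $x$ via $A\neq\emptyset$ when
$$y(A)\le v(A)\quad\text{and}\quad y_a>x_a\ \ \forall a\in A.$$
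For a lower probability, this says that $y$ corrects an underestimation of $A$ by raising the mass of all its outcomes, without exceeding $\underline P(A)$.

A set $\mathcal S$ of imputations is *stable* when no element of $\mathcal S$ dominates another, and every imputation outside $\mathcal S$ is dominated by one in $\mathcal S$. Core elements are undominated. Thus a stable set contains the core, and contains nothing dominated by a core element.

The core is *large* when every $x\in\mathbb R^{\mathcal X}$ with $x(A)\ge v(A)$ for all $A$ satisfies $x\ge y$ for some core element $y$. Sharkey [10] proved that 2-monotone games have large cores, and that large cores are stable.

For $\delta\in[0,1)$, the *imprecise linear vacuous* (ILV) model [6] is given by
$$\underline Q_\delta[\underline P](A)=(1-\delta)\underline P(A)\ \ (A\ne\mathcal X),\qquad \underline Q_\delta[\underline P](\mathcal X)=1.$$
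It is coherent whenever $\underline P$ is [6, Prop. 5.1]. Let $v_s$ denote the game obtained from $v$ by adding $s\ge0$ to $v(\mathcal X)$. If $\underline P=v/v(\mathcal X)$, then
$$\underline Q_\delta[\underline P]=\frac{v_s}{v_s(\mathcal X)},\qquad s=\frac{\delta\,v(\mathcal X)}{1-\delta}.\tag{1}$$
Rescaling does not affect domination, so we may work with $v_s$.

## 3. Stability of distorted credal sets

### 3.1. Strong commutativity

We first identify the models that satisfy strong commutativity, which completes [6, Thm. 6.1].

**Proposition 3.1.** *Let $\underline P$ be coherent and $\delta\in(0,1)$. The equality*
$$\mathcal M(\underline Q_\delta[\underline P])=\bigcup_{P\in\mathcal M(\underline P)}\mathcal M(\underline Q_\delta[P])$$
*holds if and only if the core of $\underline P$ is large. In that case, $\mathcal M(\underline Q_{\delta'}[\underline P])$ is stable for every $\delta'\in[0,1)$.*

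### 3.2. Loss of stability

If coherence is not required, a small example already shows that a stable core may cease to be stable. It adds one coalition to an assignment game whose core is stable but not large (see [12] for such games).

**Example 3.1.** Take the players $a_0,\dots,a_4,b_0,\dots,b_4$. Give worth 1 to the pairs $\{a_i,b_i\}$, $\{a_i,b_0\}$ and $\{a_0,b_i\}$, and worth 3 to $A^*=\{a_0,b_0,a_1,a_2,b_3,b_4\}$. Let $v(A)$ be the greatest total worth of disjoint coalitions of these kinds inside $A$.

Then $v(\mathcal X)=5$. The imputations satisfying all the pairs give some $t\in[0,1]$ to every $a_i$ and $1-t$ to every $b_i$, and they form the core. An imputation violating a pair is dominated via that pair by one of them. So the core is stable.

For $0<s\le1$, let $x$ give $(1-s)/2$ to $a_1,a_2,b_3,b_4$ and $(1+s)/2$ to the other players. This imputation of $v_s$ satisfies all the pairs, but $x(A^*)=3-s$. It is therefore outside the core, and can only be dominated via a superset of $A^*$. However, every core element of $v_s$ gives at most $1+s=x(\{a_0,b_0\})$ to $\{a_0,b_0\}$. Hence the core of $v_s$ is not stable. ♦

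This game is not exact, since $\{a_1,b_3\}$ has worth 0 and receives 1 throughout the core. Nor does the argument exclude other stable sets. Our main result removes both limitations.

**Theorem 3.1.** *There exist a finite set $\mathcal X$, a coherent lower probability $\underline P$ on $\mathcal X$ with rational values, and $\delta_0>0$ such that:*

- *$\mathcal M(\underline P)$ is a stable set of $\underline P$;*
- *for every $\delta\in(0,\delta_0)$, the coherent lower probability $\underline Q_\delta[\underline P]$ has no stable set.*

By Equation (1), it has the following reading for games.

**Corollary 3.1.** *Neither the stability of the core nor the existence of a stable set is preserved when the worth of the grand coalition increases, even among exact games. In particular, there are exact games with no stable set.*

## 4. A linear configuration

The first ingredient involves only linear algebra. Three points $\omega^1,\omega^2,\omega^3$ will form the cycle, and three integer vectors $r^1,r^2,r^3$ will be the coalitions acting along it. Further integer vectors $r^\kappa$ will let the core eliminate all other candidates. Finally, some vectors $p_j$ will protect the cycle from the core without corresponding to any coalition. Superscripts in $\{1,2,3\}$ are read modulo 3.

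**Definition 4.1.** A *configuration* consists of:

- a finite set $C$ with two distinguished elements $f_1,f_2$, called *flags*;
- a partition of $C$ into *groups* $G_j$, $j\in J$, each containing a non-flag element;
- vectors $p_j\in\mathbb Q^C$ with support $G_j$, and signs $\varepsilon_j^1,\varepsilon_j^2,\varepsilon_j^3\in\{-1,1\}$;
- a family $\mathcal R\subset\mathbb Z^C$ formed by $r^1,r^2,r^3$ and a vector $r^\kappa$ for each $\kappa\in\mathcal K$, where $\mathcal K$ is the set of ordered triples of distinct elements of $J$.

We denote by $D$ the span of $\mathcal R$ and the $p_j$, and put $L=D^\perp$. We also put
$$B=\{\omega\in[-1,1]^C\mid\omega_{f_1}=\omega_{f_2}=0\},\qquad w_j=\max_{\omega\in B}p_j\cdot\omega,\qquad M_c=\max_{r\in\mathcal R}|r_c|.$$
The points $\omega^l\in B$ are given by $\omega^l_c=\varepsilon^l_j\operatorname{sgn}p_{j,c}$ for non-flag $c\in G_j$. Lastly, $R=1+2\max_{k,l\in\{1,2,3\}}|r^k\cdot\omega^l|$.

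**Proposition 4.1.** *There is a configuration with the following properties, where $k,l$ range over $\{1,2,3\}$.*

- **(L1)** *(Signs) All entries of $r^1,r^2,r^3$ have absolute value at least 2. Those of $r^1$ are positive except at $f_1$, those of $r^2$ are positive except at $f_2$, and those of $r^3$ are negative. If $\kappa=(j_1,j_2,j_3)$, then $r^\kappa=2\varepsilon^l_{j_l}\operatorname{sgn}p_{j_l}$ on $G_{j_l}$.*
- **(L2)** *(Values) $r^l\cdot\omega^l<r^l\cdot\omega^{l+1}<0<r^l\cdot\omega^{l+2}$, and $r^\kappa\cdot\omega^l<0$ for all $\kappa\in\mathcal K$. Any two of the $\omega^l$ differ on at least three groups.*
- **(L3)** *(Moves) For $l=1,2$, there is $\Delta^l\in\omega^{l+1}-\omega^l+L$ with $\operatorname{sgn}\Delta^l=\operatorname{sgn}r^l$.*
- **(L4)** *(Flags) A vector in $\omega^3-\omega^1+L$ that is positive outside the flags is positive at the flags. Moreover, $L$ projects onto $\mathbb R^{\{f_1,f_2\}}$.*
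- **(L5)** *(Rigidity) Let $d\in D$. If $d_c\in\mathbb Z\cap[-M_c,M_c]$ outside the flags and $|d_c|\le M_c+1$ at the flags, then $d=0$ or $d\in\pm\mathcal R$.*
- **(L6)** *(Elimination) Let $\zeta\in\omega^l+\eta+L$, where $\sum_c|r^k_c\eta_c|\le R$. Let $\kappa=(j_1,j_2,j_3)\in\mathcal K$ satisfy*
$$\varepsilon^m_{j_m}\,p_{j_m}\cdot\zeta<w_{j_m},\qquad m=1,2,3.\tag{2}$$
*Then there is $\zeta'\in B+L$, orthogonal to $\mathcal R$, with $r^\kappa_c(\zeta'_c-\zeta_c)>0$ whenever $r^\kappa_c\ne0$. It can be chosen in a bounded set when $\zeta$ ranges over a bounded set.*

## 5. The lower probability

### 5.1. Definition

Fix a configuration as in Proposition 4.1. By (L4), $L$ has an integer basis $\mathcal B$ in which, for each flag, one vector is positive at that flag and zero at the other, and all remaining vectors vanish at both flags. Let $N\ge4$ satisfy $N\ge2\|\ell\|_1$ for all $\ell\in\mathcal B$. Take an even integer $n$ with
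$$n>N,\qquad n\ge4+2\max_cM_c,\qquad n\ge4(N+1)\max_j\frac{\|p_j\|_\infty}{w_j}.\tag{3}$$

Replace each non-flag $c\in C$ by a class $I_c$ of $n$ elements, called *copies*, and each flag $c$ by a singleton $I_c$. Let $I$ be their disjoint union. For $i\in I_c$, write $M_i=M_c$ and $r_i=r_c$. For $z\in\mathbb R^I$, define $\bar z\in\mathbb R^C$ by
$$\bar z_c=\frac1n\sum_{i\in I_c}z_i.$$
For $\zeta\in\mathbb R^C$, let $\zeta^\uparrow\in\mathbb R^I$ be the vector that is constant on each class and satisfies $\overline{\zeta^\uparrow}=\zeta$.

Let $\Phi\subset\mathbb Z^I$ consist of all non-zero $\varphi$ with $\bar\varphi\in L$ and $\|\varphi\|_1\le N$, together with one further vector $h$, the *hub*. The hub is zero at the flags, $1$ on half of each class of copies, and $-1$ on the other half. The set $\Phi$ contains the differences of unit vectors within each class, and a vector with $\bar\varphi=\ell/n$ for each $\ell\in\mathcal B$. It therefore spans $\{z\mid\bar z\in L\}$.

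We use one variable $t_\alpha$ for each $\alpha\in I\cup\Phi$, and define
$$g_i(t)=t_i-\sum_{\varphi\in\Phi}\varphi_it_\varphi,\qquad K=\{t\mid |t_\varphi|\le1\ \ \forall\varphi\in\Phi,\ \ g_i(t)=0\ \ \forall i\in I\}.$$
On $K$, the variable $t_\alpha$ ranges over $[-\rho_\alpha,\rho_\alpha]$, where $\rho_\varphi=1$ and $\rho_i=\sum_\varphi|\varphi_i|>0$. Put $M_\varphi=\|\varphi\|_\infty$.

**Definition 5.1.** The space $\mathcal X$ has $M_\alpha$ *positive* and $M_\alpha$ *negative* players for each variable $\alpha$. For $t\in K$, the vector $x^t$ pays $\rho_\alpha+t_\alpha$ to each of the former and $\rho_\alpha-t_\alpha$ to each of the latter. We define
$$v(A)=\min_{t\in K}x^t(A),\qquad\underline P=v/v(\mathcal X).$$

The vectors $x^t$ are non-negative and have the same total, so $\underline P$ is coherent. Singletons have worth zero.

Let $\lambda_\alpha$ be the number of positive players of $\alpha$ in $A$ minus the number of negative ones. Then
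$$v(A)=x^0(A)-\sum_{\varphi\in\Phi}\Big|\lambda_\varphi+\sum_{i\in I}\lambda_i\varphi_i\Big|.\tag{4}$$
In particular, $\underline P$ is rational. We call $A$ *constant* when the sum over $\Phi$ vanishes, that is, when $x^t(A)$ does not depend on $t$.

### 5.2. Imputations not dominated by the core

**Lemma 5.1.** *Let $s\ge0$, and let $y$ be an imputation of $v_s$ not dominated by any core element. Then there is $t\in\mathbb R^{I\cup\Phi}$ such that each player of $\alpha$ receives $\rho_\alpha\pm t_\alpha$, according to its sign, plus a non-negative excess. The two hub players have equal excesses. If $\sigma_\alpha$ is the total excess of the players of $\alpha$, then $\sum_\alpha\sigma_\alpha=s$ and*
$$|g_i(t)|\le\tfrac12|h_i|\sigma_h+\sigma_i+\sum_{\varphi\ne h}|\varphi_i|\sigma_\varphi\qquad\forall i\in I.\tag{5}$$

For $s=0$ this gives $y=x^t$ with $t\in K$, so the core of $v$ is stable. For $s>0$, a surplus given to the hub relaxes the equations of all the copies at once. This is how the distortion creates the box $B$.

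The next lemma controls the coalitions that coherence forces on us.

**Lemma 5.2.** *For every constant coalition $A$ there is $r\in\{0\}\cup\pm\mathcal R$, called its* direction, *such that $|\lambda_i-r_i|\le1$ for all $i\in I$, and $\lambda_i=r_i$ for all copies but at most one.*

### 5.3. Small distortions

From now on $s>0$, and we measure $t$, the excesses and $\xi_y=y-x^0$ in units of $s/2$. Equation (5) keeps its form, and $\sum_\alpha\sigma_\alpha=2$.

An imputation $y$ is *regular* when it has a representation as in Lemma 5.1 with $\sigma_h=2$, so that $|g_i(t)|\le|h_i|$. Its *state* is $z(y)=(t_i)_{i\in I}$, and it has *type* $l$ when $\overline{z(y)}\in\omega^l+L$.

**Lemma 5.3.**

- **(a)** *If $y$ is regular and $A$ is constant with direction $r$, then $\xi_y(A)\ge n\,r\cdot\overline{z(y)}$.*
- **(b)** *If $x,y$ are regular of types $l,l+1$ and $r^l_i(z_i(y)-z_i(x))>0$ for all $i\in I$, then $y$ dominates $x$.*
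- **(c)** *Given $\beta$, the following holds for all sufficiently small $s$. Every $z$ with $\bar z\in B+L$ and $\|z\|_1\le\beta$ is the state of a regular imputation $x[z]$ that gives every non-constant coalition more than its worth. If $\bar z$ is orthogonal to $\mathcal R$, then $x[z]$ is in the core of $v_s$.*

The central step is that, within a stable set, a point $x[z]$ of the cycle can only be dominated from the next type.

**Proposition 5.1.** *Given $\beta$, the following holds for all sufficiently small $s$. Let $\mathcal S$ be a stable set of $v_s$, and let $x[z]$ have type $l$, with $\|z\|_1\le\beta$. If $y\in\mathcal S$ dominates $x[z]$, then $y$ is regular of type $l+1$, and*
$$r^l_i(z_i(y)-z_i)>0\quad\forall i\in I,\qquad\|z(y)-z\|_1\le nR.$$

Theorem 3.1 follows by applying this proposition at most three times.

## 6. Conclusions

Table 1 summarises the behaviour of stable sets under the ILV model. Strong commutativity, which was introduced to compare two ways of distorting a model, also protects its stability. Coherence together with a stable credal set does not even guarantee that a solution survives.

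**Table 1.** *Properties guaranteed (✓) or not (✗) for all ILV distortions of a coherent lower probability.*

| Initial model | Coherence | Stable credal set | Some stable set |
|---|---|---|---|
| 2-monotone | ✓ | ✓ | ✓ |
| Strongly commuting (large core) | ✓ | ✓ | ✓ |
| Stable credal set | ✓ | ✗ | ✗ |

Our possibility space is very large, and we have not tried to reduce it or to estimate $\delta_0$. The argument also relies on Equation (1), so it does not settle the corresponding questions for the imprecise pari mutuel and total variation models.

## A. Proofs

### Proof of Proposition 3.1

Let $U=\{x\mid x(A)\ge\underline P(A)\ \forall A\subseteq\mathcal X\}$ and $U'=\mathcal M(\underline P)+\mathbb R_+^{\mathcal X}\subseteq U$. Largeness means $U=U'$. After division by $1-\delta$, the equality in the statement says that $U$ and $U'$ have the same elements of total $1/(1-\delta)$. So largeness implies it.

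Conversely, let $x\in U\setminus U'$. By separation, there is $f\ge0$ with $f\cdot x<\min_{P\in\mathcal M(\underline P)}f\cdot P$. Since $x(\mathcal X)\ge1$, this remains true for $f-\min f$, so we may assume that $f$ vanishes somewhere.

If $x(\mathcal X)<1/(1-\delta)$, add mass where $f$ vanishes. If $x(\mathcal X)>1/(1-\delta)$, mix $x$ with a minimising $P$. In all cases we obtain an element of $U\setminus U'$ with total $1/(1-\delta)$, and the equality fails.

Finally, suppose $U=U'$, and let $x\in U$ have total at least $1/(1-\delta')$. Choose $P\le x$ in $\mathcal M(\underline P)$. The segment from $P$ to $x$ contains an element of $U$ with total $1/(1-\delta')$, and this element lies below $x$. Thus the distorted core is large, and it is stable by [10]. $\square$

### Proof of Proposition 4.1

**Step 1 (Coordinates).** Let $J=\{-1,1\}^3\cup\{f_1,f_2\}$. We call $j\in\{-1,1\}^3$ *ordinary*, and give it the signs $(\varepsilon^1_j,\varepsilon^2_j,\varepsilon^3_j)=j$. The signs of $f_1$ are $(1,-1,1)$, and those of $f_2$ are $(-1,1,-1)$.

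Let $\mathcal T$ be the set of integer vectors $\tau$ indexed by $\{1,2,3\}\cup\mathcal K$ such that
$$\tau_1,\tau_2,-\tau_3\in\{2,3,4,5\},\qquad|\tau_\kappa|\le5\quad\forall\kappa\in\mathcal K.$$
An ordinary group $G_j$ has:

- *moving* coordinates $(j,o,\tau,b,m)$, with $o=\pm1$, $\tau\in\mathcal T$, $b\in\{(1,9),(9,1)\}$ and $m\in\{1,2,13\}$;
- *spare* coordinates $(j,o,\kappa)$, with $o=\pm1$ and $\kappa\in\mathcal K\cup\{0\}$.

For a flag $f$, the group $G_f$ consists of $f$ and three moving coordinates $(f,m)$, $m\in\{1,2,13\}$.

Define $E^1,E^2\in\mathbb Z^C$ by the following table, and let $E^3=-E^1-E^2$.

| $c$ | $(j,o,\tau,b,m)$ | spare | $(f,m)$ | $f_1$ | $f_2$ |
|---|---|---|---|---|---|
| $(E^1_c,E^2_c)$ | $b$ | $(0,0)$ | $(1,1)$ | $(-16,48)$ | $(48,-16)$ |

Let $p_f$ be $1$ at $f$ and $-m$ at $(f,m)$, so that $w_f=16$.

For ordinary $j$, the point $(\varepsilon^2_j-\varepsilon^1_j,\varepsilon^3_j-\varepsilon^2_j)$ is interior to the convex hull of $\pm(1,9),\pm(9,1)$. Write it as a convex combination of these four points and the origin, with positive rational weights. Divide the weight of the point $ob$ among the moving coordinates of $G_j$ with labels $o$ and $b$, proportionally to $m$. Divide the weight of the origin equally among the spare coordinates of $G_j$. These numbers are the $|p_{j,c}|$, and the sign of $p_{j,c}$ is $o$. Thus $w_j=1$.

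For all $j\in J$ we now have
$$p_j\cdot E^l=(\varepsilon_j^{l+1}-\varepsilon_j^l)w_j=p_j\cdot(\omega^{l+1}-\omega^l).\tag{6}$$
Any two of the $\omega^l$ differ on four ordinary groups.

For $\kappa=(j_1,j_2,j_3)$, let $u^\kappa\in B$ equal $\omega^l$ on $G_{j_l}$ for $l=1,2,3$, equal $o$ at $(j,o,\kappa)$ for ordinary $j\notin\kappa$, and vanish elsewhere.

**Step 2 (The family $\mathcal R$).** We first prescribe some entries.

- For $l=1,2,3$, let $r^l$ be $\tau_l$ at $(j,o,\tau,b,m)$. On $G_{f_1}\cup G_{f_2}$, let it be $\pm2$ with the sign required in (L1), except that $r^2_{f_2}=r^3_{f_1}=-W$.
- On the three groups of $\kappa$, define $r^\kappa$ by (L1). For $j\notin\kappa$, let it vanish on $G_j$ if $j$ is a flag, and let it be $\tau_\kappa$ at $(j,o,\tau,b,m)$ if $j$ is ordinary.

Only spare entries remain, so all products $r\cdot E^l$ are already determined. We have $r^l\cdot E^l>0$ because the signs agree. We also have $r^1\cdot E^2>2$, since the flags contribute $-128$ and each of the more than 100 moving coordinates contributes at least 2. Choose an even $W\ge2$ so large that $r^2\cdot E^3>2$ and $r^3\cdot E^1>2$.

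We claim that, for any even $T$, the remaining entries can be chosen as integers so that, for all $r\in\mathcal R$, $\kappa\in\mathcal K$ and $l$,
$$r\cdot u^\kappa=0,\qquad r\cdot(\omega^{l+1}-\omega^l)=r\cdot E^l,\qquad r^l\cdot\omega^{l+1}=-2,\qquad r^\kappa\cdot\omega^1=-T.\tag{7}$$

For a fixed $r$, these conditions prescribe its products with the $\omega^l$ and the $u^\kappa$. The prescribed values are even, and so are the contributions of the entries already chosen, because odd entries occur in equal pairs with $o=\pm1$. It therefore suffices that the columns
$$\big((\omega^l_c)_l,(u^\kappa_c)_\kappa\big)$$
of the undetermined coordinates $c$ generate all even vectors over $\mathbb Z$.

At least five ordinary groups have all their spare entries undetermined. Given $\kappa$, one of them satisfies $j\notin\kappa$, and the columns of $(j,1,\kappa)$ and $(j,1,0)$ differ by the unit vector of $\kappa$. Modulo these unit vectors, the column of $(j,1,0)$ is $j$. For each $l$, among five vertices of $\{-1,1\}^3$ there are two that differ only in position $l$. This proves the claim.

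By (7), $R$ depends neither on $T$ nor on the spare entries. Choose $T$ so large that
$$-r^\kappa\cdot\omega^l>3R+2(2+R)|C|\qquad\forall\kappa,l,\tag{8}$$
and fix a solution of (7).

The columns of $(j,1,\kappa)$ and $(j,-1,\kappa)$ are opposite, so adding one integer to all the spare entries of $r^l$ preserves (7). Taking this integer large in absolute value and of the required sign, we obtain (L1) and
$$|r^\kappa_c|\le3|r^l_c|\qquad\forall\kappa,l,c.\tag{9}$$
At the non-spare coordinates, (9) holds by definition. Property (L2) follows from (7), (8) and the bounds on $r^l\cdot E^l$ and $r^l\cdot E^{l+1}$.

**Step 3 (Reading the coefficients).** Write $d\in D$ as $\sum_k\mu_kr^k+\sum_j\pi_jp_j$, with $k\in\{1,2,3\}\cup\mathcal K$. We regard $j\notin k$ as true when $k\in\{1,2,3\}$. The definitions give three facts.

- (i) At three moving coordinates of $G_j$ that differ only in $m$, the values of $d$ have the form $a,\ a+\theta\pi_j,\ a+12\theta\pi_j$, with $\theta\ne0$.
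- (ii) If $j\notin k$ is ordinary, increasing $\tau_k$ by one in $(j,o,\tau,b,m)$ increases the value of $d$ by $\mu_k$.
- (iii) The average of $d$ at the two coordinates $(j,\pm1,\tau,b,m)$ is $\sum_{k:\,j\notin k}\mu_k\tau_k$.

By (i) and (ii), a vector of $D$ that vanishes at all moving coordinates is zero. Hence $L$ projects onto the space of the spare and flag coordinates.

In particular, some $\ell\in L$ equals 1 at all spare coordinates. By (6) and (7), the vectors $\Delta^l=E^l+\theta\ell$ satisfy (L3) for small $\theta>0$.

If $\eta\in\omega^3-\omega^1+L$ and $f$ is a flag, then $p_f\cdot\eta=0$ because $\varepsilon^1_f=\varepsilon^3_f$. Thus $\eta_f=\sum_mm\,\eta_{(f,m)}$, which completes (L4).

**Step 4 (Rigidity).** Let $d$ be as in (L5). At the moving coordinates it takes integer values in $[-5,5]$. In (i), $\theta\pi_j$ is then an integer with $12|\theta\pi_j|\le10$, so every $\pi_j$ is zero. By (ii), every $\mu_k$ is an integer.

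Let $S_+$ and $S_-$ be the sums of the positive and negative parts of $(\mu_1,\mu_2,-\mu_3)$. Changing the sign of $d$ if necessary, assume $S_+\ge S_-$. Maximising (iii) over $\tau$ gives, for every ordinary $j$,
$$5\sum_{\kappa\in\mathcal K:\,j\notin\kappa}|\mu_\kappa|+5S_+-2S_-\le5.$$

Any two triples omit a common ordinary group. So if some $\mu_\kappa$ is non-zero, it equals $\pm1$ and all other coefficients vanish.

Otherwise $S_+\le1$. Apart from $0$ and $\pm r^l$, this leaves $\pm(r^1-r^2)$, $\pm(r^1+r^3)$ and $\pm(r^2+r^3)$. These have absolute value $W+2$ at $f_2$, $f_1$ and $f_2$, respectively. They are excluded because $M_{f_1}=M_{f_2}=W$.

**Step 5 (Elimination).** Fix $\kappa=(j_1,j_2,j_3)$, and let $S$ be the support of $r^\kappa$. Suppose that $d\in D$ vanishes outside $S$. Then it vanishes at the coordinates $(j,o,\tau,b,m)$ with $j\notin\kappa$ and $\tau_\kappa=0$.

By (i), $\pi_j=0$ for every ordinary $j\notin\kappa$. For $k\ne\kappa$, applying (ii) in an ordinary group omitted by both $k$ and $\kappa$ gives $\mu_k=0$. It then follows that $\pi_f=0$ for each flag $f\notin\kappa$. Consequently, the projection of $L$ on $\mathbb R^S$ is the orthogonal complement of $r^\kappa,p_{j_1},p_{j_2},p_{j_3}$ in $\mathbb R^S$.

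Let $\zeta$ and $\eta$ be as in (L6). Then $\|\eta\|_\infty\le R$, and $|r^\kappa\cdot\eta|\le3R$ by (9). By (2),
$$\gamma_m:=\frac{w_{j_m}-\varepsilon^m_{j_m}p_{j_m}\cdot\zeta}{\|p_{j_m}\|_1}\in(0,2+R].$$

Define $\chi\in\mathbb R^S$ as $\gamma_m\operatorname{sgn}r^\kappa$ on $G_{j_m}$, and as $\gamma\operatorname{sgn}r^\kappa$ on the rest of $S$, which is non-empty. The three groups contribute at most $2(2+R)|C|$ to $r^\kappa\cdot\chi$, and this is less than $-r^\kappa\cdot\zeta$ by (8). We can therefore choose $\gamma>0$ so that $r^\kappa\cdot\chi=-r^\kappa\cdot\zeta$.

Now $\chi$ and $u^\kappa-\zeta$ have the same products with $r^\kappa,p_{j_1},p_{j_2},p_{j_3}$. So there is $\ell\in L$ with $u^\kappa+\ell-\zeta=\chi$ on $S$, and $\zeta'=u^\kappa+\ell$ is as required. Choosing $\ell$ through a fixed linear right inverse of the projection gives the boundedness. $\square$

### Proof of Lemma 5.1

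Adding $s$ to any one coordinate of $x^t$, $t\in K$, gives a core element of $v_s$. Hence there cannot be $t\in K$ and a non-empty $A\ne\mathcal X$ with
$$x^t(A)=v(A),\qquad x^t_a>y_a\quad\forall a\in A,\tag{10}$$
since we could add $s$ outside $A$.

A positive and a negative player of $\alpha$ must together receive at least $2\rho_\alpha$. Otherwise, as $y\ge0$, some value $t_\alpha\in(-\rho_\alpha,\rho_\alpha)$ would improve both, giving (10).

Define $t_\alpha$ as half the difference between the least payoff of a positive player of $\alpha$ and the least payoff of a negative one. Then the excesses are non-negative and add up to $s$. Those of the hub are equal because $M_h=1$.

Let $g=\pm g_i$, with coefficients $\gamma_\alpha$. When $\gamma_\alpha\ne0$, let $m_\alpha$ be the greatest value of $y_a-\rho_\alpha$ among the players of $\alpha$ that have the sign of $\gamma_\alpha$. We claim that
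$$\sum_\alpha|\gamma_\alpha|m_\alpha\ge0.\tag{11}$$

Suppose not, and put $m'_\alpha=\min\{m_\alpha,\rho_\alpha\}\in[-\rho_\alpha,\rho_\alpha]$. For some $\theta\in(0,1)$, the values
$$t'_\alpha=\operatorname{sgn}(\gamma_\alpha)\big((1-\theta)m'_\alpha+\theta\rho_\alpha\big)$$
satisfy $g(t')=0$. They extend to $t'\in K$ by setting the other $t'_\varphi$ to zero and solving the remaining equations.

Take a coalition $A_0$ with $|\gamma_\alpha|$ players of $\alpha$ of the sign of $\gamma_\alpha$, for each $\alpha$. It is constant. Let $A\subseteq A_0$ consist of the players whose variable satisfies $m_\alpha<\rho_\alpha$. This set is non-empty because (11) fails, and $x^{t'}>y$ on it. The players in $A_0\setminus A$ receive at $t'$ their maximum payoff on $K$, so $t'$ minimises the payoff of $A$. This gives (10), a contradiction.

Finally, $m_\alpha\le\operatorname{sgn}(\gamma_\alpha)t_\alpha+\sigma_\alpha$, and for the hub $\sigma_h$ can be replaced by $\sigma_h/2$. Applying (11) with both signs of $g$ yields (5). $\square$

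### Proof of Lemma 5.2

Write $\lambda=(\lambda_i)_{i\in I}$. Since $A$ is constant,
$$|\lambda_i|\le M_i,\qquad|\lambda\cdot\varphi|=|\lambda_\varphi|\le\|\varphi\|_\infty\quad\forall\varphi\in\Phi.$$

There cannot be two disjoint pairs of copies, each pair within one class, such that $\lambda$ is non-constant on both. Otherwise, putting $1$ at the larger and $-1$ at the smaller member of each pair gives $\varphi\in\Phi$ with $\lambda\cdot\varphi\ge2$. As $n>4$, it follows that $\lambda$ equals an integer $d_c$ on each class of copies $I_c$, with at most one exceptional copy in total.

Let $\ell\in\mathcal B$ vanish at the flags. Put $\operatorname{sgn}\ell_c$ at $2|\ell_c|$ non-exceptional copies of each $c$, and zero elsewhere. This is an element of $\Phi$, so $2|\sum_cd_c\ell_c|\le1$, and the integer $\sum_cd_c\ell_c$ is zero. These basis vectors span the elements of $L$ that vanish at the flags. Hence $(d_c)$ extends to some $d\in D$.

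Now let $\ell\in\mathcal B$ have $\ell_f=q>0$ at a flag $f$. Put $q$ at $f$ and $\operatorname{sgn}\ell_c$ at $|\ell_c|$ non-exceptional copies of each non-flag $c$. The resulting $\varphi\in\Phi$ has $\|\varphi\|_\infty=q$, and $d\cdot\ell=0$ gives $\lambda\cdot\varphi=(\lambda_f-d_f)q$. So $|\lambda_f-d_f|\le1$. By (L5), we may take $r=d$. $\square$

### Proof of Lemma 5.3

**(a)** Let $e_i=g_i(t)$ and $\nu_i=\lambda_i-r_i$, and let $H$ be the number of hub players in $A$. Since $A$ is constant and $\overline{z(y)}-\bar e\in L$,
$$\xi_y(A)=\lambda\cdot e+H=n\,r\cdot\overline{z(y)}+\nu\cdot e+H.$$
The vectors $e$ and $h$ vanish at the flags, and $\nu$ is non-zero on at most one copy. Therefore $|\nu\cdot e|\le|\nu\cdot h|=|\lambda\cdot h|=|\lambda_h|\le H$.

**(b)** For $r\in\mathcal R$, let $A_r$ consist of $|r_i|$ players of $i$ with the sign of $r_i$, for each $i\in I$. It is constant because $r\perp L$. For every regular $y$,
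$$\xi_y(A_r)=n\,r\cdot\overline{z(y)}.\tag{12}$$
For $r=r^l$ and $y$ of type $l+1$, this is negative by (L2). Hence $y$ dominates $x$ via $A_{r^l}$.

**(c)** Choose $\omega\in B$ with $\bar z\in\omega+L$. Using a fixed linear right inverse, write $z-\omega^\uparrow=\sum_\varphi t_\varphi\varphi$. Put $t_i=z_i$ and give excess 1 to each hub player. This defines $x[z]$, and $\xi_{x[z]}$ is bounded in terms of $\beta$ alone.

Thus $x[z]\to x^0$ uniformly as $s\to0$. The vector $x^0$ is positive, and by (4) it exceeds the worth of every non-constant coalition by at least 1. This proves the first assertion, and the second follows from (a). $\square$

### Proof of Proposition 5.1

Write $x=x[z]$, and let $y$ dominate it via $A$. Since $y\in\mathcal S$, it has a representation as in Lemma 5.1. Put $z^*=(t_i)_{i\in I}$, $e=(g_i(t))_{i\in I}$ and $\sigma=2-\sigma_h$.

**Step 1 (A bound for $p_j$).** Every $\varphi\ne h$ has $\|\varphi\|_1\le N$, so the last two terms of (5), summed over $i$, are at most $N\sigma$. Also, $\overline{z^*}-\bar e\in L$. By (3), every $z'$ with $\|z'-z^*\|_1\le\sigma$ therefore satisfies
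$$|p_j\cdot\overline{z'}|\le\Big(1-\frac\sigma2\Big)w_j+\frac{(N+1)\|p_j\|_\infty}{n}\,\sigma\le\Big(1-\frac\sigma4\Big)w_j.\tag{13}$$

This applies to the vectors $z^\kappa$ given by $z^\kappa_i=z^*_i+\operatorname{sgn}(r^\kappa_i)\sigma_i$. If $r^\kappa_i\neq0$, every player $a$ of $i$ with the sign of $r^\kappa_i$ satisfies
$$\xi_y(\{a\})\le\operatorname{sgn}(r^\kappa_i)\,z^\kappa_i.\tag{14}$$

**Step 2 (The direction of $A$).** We have $A\ne\mathcal X$ and $x(A)<v(A)$. By Lemma 5.3, $A$ is constant and its direction $r$ satisfies $r\cdot\omega^l<0$. So $r$ is neither $0$ nor any $-r^\kappa$, by (L2). By Lemma 5.2, whenever $|r_i|\ge2$, the coalition $A$ contains at least $|r_i|/2$ players of $i$ with the sign of $r_i$.

Suppose that $r=r^\kappa$, with $\kappa=(j_1,j_2,j_3)$. All the players of $A$ gain, so (L1) and (14) give
$$\varepsilon^l_{j_l}\,p_{j_l}\cdot\overline{z^\kappa}>\varepsilon^l_{j_l}\,p_{j_l}\cdot\bar z=w_{j_l}.$$
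This contradicts (13). Hence $r=\pm r^k$ for some $k\in\{1,2,3\}$.

**Step 3 (Distance from $x$).** The gains in $A$ are positive and, by Lemma 5.3(a), add up to at most
$$-\xi_x(A)\le n|r\cdot\omega^l|\le n(R-1)/2.$$
For any player of $i$ in $A$, the quantity $|z^*_i-z_i|$ is at most that player's gain plus its excess in $y$. Summing over $A$ gives
$$\sum_i|r^k_i|\,|z^*_i-z_i|\le n(R-1)+4.$$
By (3), we obtain $\|z^*-z\|_1\le nR$ and, for every $\kappa\in\mathcal K$,
$$\sum_c|r^k_c|\,\big|\overline{z^\kappa}_c-\bar z_c\big|\le R.\tag{15}$$

**Step 4 (No triple satisfies (2)).** Suppose that some $\kappa$ satisfies (2) with $\zeta=\overline{z^\kappa}$. By (15), property (L6) provides a point $\zeta'$. Put $z''=z^\kappa+(\zeta'-\zeta)^\uparrow$.

The norm of $z''$ has a bound that depends on $\beta$, but not on $s$, $\mathcal S$ or $y$. By Lemma 5.3(c), $x[z'']$ is in the core once $s$ is small enough for that bound. It gives $A_{r^\kappa}$ exactly its worth, by (12), and it exceeds $y$ throughout $A_{r^\kappa}$, by (14). So a core element dominates $y$, contradicting $y\in\mathcal S$.

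**Step 5 (The type of $y$).** If $\sigma>0$, then (13) makes every triple satisfy (2), contrary to Step 4. So $y$ is regular, $z^\kappa=z^*=z(y)$, and $\bar e\in B$.

For $m=1,2,3$, let $J_m$ be the set of groups on which $\bar e$ differs from $\omega^m$. Equivalently, $j\in J_m$ when $\varepsilon^m_jp_j\cdot\bar e<w_j$. By (L2), the union of any two of these sets has at least three elements. If all three were non-empty, Hall's theorem would give distinct $j_m\in J_m$, again contradicting Step 4. So $y$ has some type $l'$.

Since $y$ is regular and the players of $A$ gain, $r_i(z_i(y)-z_i)>0$ for all $i$. Together with Lemma 5.3(a), this gives
$$r\cdot\omega^l<r\cdot\omega^{l'}\le0.$$
As $r=\pm r^k$, property (L2) forces $r=r^l$ and $l'=l+1$. $\square$

### Proof of Theorem 3.1

Let $\underline P$ be as in Definition 5.1. It is coherent and rational, and its credal set is stable by Lemma 5.1 with $s=0$. Put
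$$\beta=\|(\omega^1)^\uparrow\|_1+\|(\Delta^1)^\uparrow\|_1+\|(\Delta^2)^\uparrow\|_1+2nR.$$
Let $s>0$ be small enough for Lemma 5.3(c) and Proposition 5.1, and suppose that $v_s$ has a stable set $\mathcal S$. All the points $x[\cdot]$ used below have states of norm at most $\beta$.

**Step 1.** We show that $\mathcal S$ contains a regular imputation $y_1$ of type 1. If $x[(\omega^1)^\uparrow]\in\mathcal S$, take this point. Otherwise, Proposition 5.1 shows that it is dominated by a regular $y_2\in\mathcal S$ of type 2.

By (L3) and Lemma 5.3(b), the point $x[z(y_2)+(\Delta^2)^\uparrow]$ has type 3 and dominates $y_2$. It is therefore outside $\mathcal S$. By Proposition 5.1, it is dominated by a regular $y_1\in\mathcal S$ of type 1.

**Step 2.** Let $z=z(y_1)+(\Delta^1)^\uparrow$. The point $x[z]$ has type 2 and dominates $y_1$, so it is outside $\mathcal S$. Hence it is dominated by a regular $y_3\in\mathcal S$ of type 3, with $r^2_i(z_i(y_3)-z_i)>0$ for all $i$.

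Both $\Delta^1$ and $r^2$ are positive outside the flags. Thus
$$z_i(y_3)>z_i>z_i(y_1)$$
at every copy. By (L4), we also have $z_i(y_3)>z_i(y_1)$ at the two flags. Since $r^3$ is negative everywhere, Lemma 5.3(b) shows that $y_1$ dominates $y_3$. This is impossible, as both belong to $\mathcal S$.

Therefore $v_s$ has no stable set for any sufficiently small $s>0$, and Equation (1) completes the proof. $\square$
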